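\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{algorithm}{Algorithm}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Counting the eigenvalues of a non-Hermitian pencil: the price of an oblique projector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contour-integral eigensolver must be told roughly how many eigenvalues lie inside the contour. This number $s$ is the trace of a spectral projector $Q$. For non-Hermitian pencils $Q$ is oblique, and the cost of the usual stochastic estimate can grow like $\|Q\|_2^2$. We show that the growth can be made linear. Given a bound $\kappa\ge\max\{1,\|Q\|_2\}$, a new unbiased estimator uses $m$ products with $Q$ and $Q^*$ and has root-mean-square error $O(\sqrt{\kappa s/m}+\kappa\sqrt{s}/m)$, in place of $\kappa\sqrt{s/m}$. At an extra cost factor $O(\log 2\kappa)$, the approach extends to the trace of any matrix whose powers are bounded by $\kappa$. We then prove lower bounds for all adaptive randomized methods that access the pencil only through matrix-vector products and shifted solves. Consider the worst case over projectors of norm at most $\kappa$, rank at most $r$ and order at least $2r$, with errors capped at the trivial value $r$. The new bound is optimal up to a constant for $m\le c\sqrt r$, where $c>0$ is absolute. Without the adjoint, the classical bound is optimal for all $m\le cr$. All results are in exact arithmetic.
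\end{abstract}

\section{Introduction}
Let $A,B\in\C^{n\times n}$ form a regular pencil, and let $\Gamma$ be a positively oriented simple closed curve that avoids the eigenvalues of
\begin{equation}\label{eq:gep}
A{\bf x}=\lambda B{\bf x}.
\end{equation}
This paper asks how much work is needed to estimate the number $s$ of eigenvalues inside $\Gamma$, counted with multiplicity.

The question comes from the contour-integral eigensolvers, such as the Sakurai-Sugiura method \cite{SS} and FEAST \cite{Pol}. They need $s$ to choose the size of the search space and to divide a large region among processors. Yin, Chan and Yeung \cite{YCY} extended FEAST to all regular pencils by means of the projector
\begin{equation}\label{eq:Q}
Q=\frac1{2\pi\ii}\oint_\Gamma (zB-A)^{-1}B\,dz,\qquad Q^2=Q,\qquad \tr Q=\rk Q=s.
\end{equation}
They name the need to know $s$ as a main drawback of such solvers. A product with $Q$ or $Q^*$ costs one shifted or adjoint shifted solve per quadrature node, so we measure work by the number $m$ of these products.

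Two approaches are in use. The first estimates $\tr Q$ by random sampling \cite{CDLL,DPS,FTS}. The second computes the rank of $Q$ applied to a block of vectors \cite{SFT,YCY}. This takes more than $s$ products, as many as a full step of the eigensolver. Sampling is cheap and accurate when $Q$ is an orthogonal projector. It is not reliable otherwise: for one ill-conditioned pencil in \cite[\S5]{YCY} with $s=169$, fifty samples gave the estimate $3667$. If $\|Q\|_2\le\kappa$, the sampling error can be as large as $\kappa\sqrt{s/m}$. Deflation methods such as Hutch++ \cite{MMMW} and XTrace \cite{ETW} help when the singular values decay. In terms of $\kappa$ and $s$, however, their nuclear norm guarantee is $O(\kappa s/m)$, which is no better for $m\le s$.

We show that this error can be reduced, and that the adjoint is needed to do so. Among projectors with $\|Q\|_2\le\kappa$ and $s\le r\le n/2$, the least possible worst-case root-mean-square error is, up to absolute constants,
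\begin{align}
\varepsilon_1&:=\min\Big\{r,\ \kappa\sqrt{r/m}\Big\}&&\text{with $Q$ only, for } 1\le m\le cr,\label{eq:e1}\\
\varepsilon_2&:=\min\Big\{r,\ \sqrt{\kappa r/m}+\kappa\sqrt r/m\Big\}&&\text{with $Q$ and $Q^*$, for } 1\le m\le c\sqrt r.\label{eq:e2}
\end{align}
In these ranges, therefore, the cost of a given accuracy is quadratic in $\kappa$ without the adjoint and linear in $\kappa$ with it. The upper bounds hold for every $m$. They imply that relative error $\epsilon$ can be reached with $O(\sqrt\kappa/\epsilon+(\kappa/\epsilon)^{2/3})$ products, whatever $s$ and $n$ are. Without the adjoint, the worst case requires order $\kappa/\epsilon$ products for small $\epsilon$. The saving is not special to projectors. Up to a factor $O(\log2\kappa)$, we obtain it for the trace of every matrix whose powers are bounded by a known $\kappa$.

The lower bounds belong to the theory of matrix-vector query complexity. Random orthogonal projectors of two different ranks were used for trace estimation in \cite{WWZ}. Chewi et al.\ \cite{Chewi} showed that adaptive methods on rotationally invariant inputs can be simulated by block Krylov methods. The value of the adjoint has been established for linear systems \cite{DEM} and low-rank approximation \cite{HHT}. Optimal spectral density estimation for large normal matrices is treated in \cite{MMSUW}, where the effect of non-normality is left open. We start from the simulation idea of \cite{Chewi}. That simulation replaces $m$ products by about $m^2$, which is too wasteful for (\ref{eq:e2}). We avoid the loss by an inequality for matrix polynomials (Lemma \ref{lem:nik}). Our lower bounds do not cover methods that inspect a factorization, for example through its determinant \cite{KP}.

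Section 2 reviews the two existing approaches and fixes the model of computation. Section 3 derives the new estimators, and Section 4 proves the lower bounds.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A Gaussian matrix has independent standard complex normal entries. If $G$ is an $N\times k$ Gaussian matrix, the law of $G^*G$ is denoted by ${\sf W}_k(N)$. The letters $c,C,c_1,C_0,C_1$ stand for positive absolute constants, and $C$ may change from line to line.

\section{Two typical counting methods}
A \emph{method with $m$ products} chooses $m$ vectors $v$ one after another, receives $Qv$ or $Q^*v$ as it prefers, and returns a number $\hat s$. Its choices may be arbitrary measurable functions of the earlier answers and of a random seed. The method is \emph{one-sided} if it never asks for $Q^*v$. For $\kappa\ge1$, put
\[
\mathcal P=\{Q\in\C^{n\times n}: Q^2=Q,\ \rk Q\le r,\ \|Q\|_2\le\kappa\}.
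\]
Let $e_2(m)$ be the infimum of $\sup_{Q\in\mathcal P}(\E|\hat s-s|^2)^{1/2}$ over all methods with $m$ products. Let $e_1(m)$ be the same infimum over one-sided methods. The methods may depend on $n$, $r$ and $\kappa$.

\subsection{The rank method}
If $G$ is an $n\times m$ Gaussian matrix, then $\rk(QG)=\min\{m,s\}$ with probability one \cite[\S\S3--4]{YCY}. We thus learn $s$ exactly if $m>s$. Otherwise we learn only that $s\ge m$.

\subsection{The trace method}
For a Gaussian vector $g$ and any square matrix $F$,
\begin{equation}\label{eq:var}
\E\,g^*Fg=\tr F,\qquad \E|g^*Fg-\tr F|^2=\|F\|_F^2 .
\end{equation}
Averaging independent samples gives the Girard-Hutchinson estimator \cite{Gir,Hut}. Since $\|Q\|_F^2\le\kappa^2s$, and the answer $\hat s=0$ errs by at most $r$, we have $e_1(m)\le\varepsilon_1$ for all $m$.

\section{A trace method with a less oblique projector}
The trace method may gain nothing over the rank method, even when the eigenvalues are far from $\Gamma$.

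\vspace{2mm}\noindent
\textsc{Example}: Fix $\lambda_1$ inside $\Gamma$ and $\lambda_0$ outside. Every projector $Q$ is the matrix (\ref{eq:Q}) of the pencil
\begin{equation}\label{eq:pencil}
A=\lambda_1Q+\lambda_0(I-Q),\quad B=I,\qquad (zB-A)^{-1}=\frac{Q}{z-\lambda_1}+\frac{I-Q}{z-\lambda_0}.
\end{equation}
Take $Q=\left[\begin{smallmatrix}I_s&\sqrt{\kappa^2-1}\,I_s\\0&0\end{smallmatrix}\right]$ with $\kappa=s$. By (\ref{eq:var}), the relative error of $m$ samples is $\sqrt{s/m}$. It exceeds one for all $m<s$.

\subsection{Exact projectors}
We replace $Q$ by a projector with the same range and a smaller norm. In a suitable orthonormal basis,
\[
Q=\begin{bmatrix}I_s&X\\0&0\end{bmatrix},\qquad QQ^*=\begin{bmatrix}I_s+XX^*&0\\0&0\end{bmatrix}.
\]
Hence, for any polynomial $p_d$ of degree $d$ with $p_d(0)=1$,
\begin{equation}\label{eq:Qd}
Q_d:=I-p_d(QQ^*)(I-Q)=\begin{bmatrix}I_s&p_d(I_s+XX^*)X\\0&0\end{bmatrix}.
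\end{equation}
The trace is unchanged, and a product with $Q_d$ costs $2d+1$ products. We use the classical residual polynomial for ill-posed equations (see \cite{Nem}), defined by
\begin{equation}\label{eq:pd}
p_d(\kappa^2\sin^2\phi)=\frac{\sin(2d+1)\phi}{(2d+1)\sin\phi}.
\end{equation}
The three-term recurrence for $\sin(2j+1)\phi$ gives the following algorithm.

\begin{algorithm}\label{alg:count}
Input a bound $\kappa\ge\max\{1,\|Q\|_2\}$ and a budget $m\ge1$. The function ``\textsc{Count}'' returns an estimate $\hat s$ of $s$.
\end{algorithm}
\begin{tabbing}
x\=xxx\=xxx\=xxx\kill
\>Function $\hat s=\textsc{Count}(A,B,\Gamma,\kappa,m)$\\
\>1.\>Let $\ell=2d+1$ be the largest odd integer $\le\min\{m,\kappa\}$, and set $k=\lfloor m/\ell\rfloor$.\\
\>2.\>Draw an $n\times k$ Gaussian matrix $G$. Set $V_0=G-QG$ and $V_{-1}=-V_0$.\\
\>3.\>For $j=0,\ldots,d-1$\\
\>4.\>\>$V_{j+1}=2V_j-4\kappa^{-2}Q(Q^*V_j)-V_{j-1}$.\\
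\>5.\>End\\
\>6.\>Set $\hat s=k^{-1}\operatorname{Re}\tr\big(G^*(G-V_d/\ell)\big)$.
\end{tabbing}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg:count} uses at most $m$ products, and
\[
\E\hat s=s,\qquad \E|\hat s-s|^2\le12\,s\max\{\kappa/m,\ \kappa^2/m^2\}.
\]
In particular, $e_2(m)\le4\varepsilon_2$ for all $m\ge1$.
\end{theorem}

\begin{proof}
The algorithm uses $k\ell\le m$ products, and $G-V_d/\ell=Q_dG$. So $\hat s$ is unbiased by (\ref{eq:var}) and (\ref{eq:Qd}). If $x$ is a singular value of $X$, then $\sigma=\sqrt{1+x^2}\le\kappa$, and (\ref{eq:pd}) gives $x|p_d(\sigma^2)|\le\sigma|p_d(\sigma^2)|\le\kappa/\ell$. Therefore $\|Q_d\|_F^2\le s(1+\kappa^2/\ell^2)\le2s\kappa^2/\ell^2$. Since $k\ge m/(2\ell)$, the variance is at most $4s\kappa^2/(\ell m)$. Finally, $\ell\ge\min\{m,\kappa\}/3$.
\end{proof}

\begin{corollary}\label{cor:rel}
Given $\kappa\ge\max\{1,\|Q\|_2\}$ and $0<\epsilon\le1$, an estimate with $\E|\hat s-s|^2\le\epsilon^2s^2$ can be computed with $O(\sqrt\kappa/\epsilon+(\kappa/\epsilon)^{2/3})$ products.
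\end{corollary}

\begin{proof}
Let $m$ be the least positive integer with $12\max\{\kappa/m^2,\kappa^2/m^3\}\le\epsilon^2$. The rank method with $m$ vectors either finds $s$ or shows that $s\ge m$. In the second case apply Theorem \ref{thm:upper}.
\end{proof}

\subsection{Inexact projectors and general matrices}
In practice $Q$ is replaced by a quadrature sum $F$, and (\ref{eq:Qd}) no longer holds. We now treat an arbitrary $F\in\C^{n\times n}$. Put $L=1+\lceil\log_2\kappa\rceil$ and
\[
M=\sum_{j=1}^L4^{1-j}(F^j)^*F^j,\qquad Z=I-\frac{M}{2\kappa^2},\qquad \tau=\frac\kappa d,
\]
where $d\ge1$ is an integer. As in Rota's construction \cite{Rota}, a matrix with bounded powers has moderate norm in the inner product defined by $M+\tau^2I$. We imitate this change of basis by polynomials, in a way that preserves the trace exactly. With the Chebyshev polynomials $T_t$ and $U_t$, and $U_{-1}=0$, define
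\[
F_d=\frac1d\sum_{t=0}^{d-1}\Big[T_t(Z)\,F\,T_t(Z)+(I-Z^2)U_{t-1}(Z)\,F\,U_{t-1}(Z)\Big].
\]

\begin{theorem}\label{thm:general}
Let $\kappa\ge1$ and let $g$ be a Gaussian vector.
\begin{enumerate}
\item[(a)] The number $g^*F_dg$ has mean $\tr F$. It can be computed with at most $2d(L+1)$ products with $F$ and $F^*$.
\item[(b)] If $\|F^j\|_2\le\kappa$ for $1\le j\le L$, then its variance is at most $25(4+\kappa^2/d^2)\,\nu$, where
\[
\nu:=\tr\big(M(M+\tau^2I)^{-1}\big)\le\rk F'+\tfrac43d^2\|F-F'\|_F^2\quad\text{for every }F'\in\C^{n\times n}.
\]
In particular, $\nu\le\rk F$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a): The identity $T_t(z)^2+(1-z^2)U_{t-1}(z)^2=1$ gives $\tr F_d=\tr F$. All polynomials in $F_d$ have degree at most $d$, so their values on $g$ are obtained from $d$ products with $Z$. Each of these costs $2L$ products by Horner's rule. At most $2d$ further products with $F$ are needed.

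(b): We have $\|M\|_2\le\frac43\kappa^2$. So the eigenvalues of $Z$ are $\cos\phi_i$ with $\phi_i\in[0,\pi/2]$, and those of $M$ are $\mu_i=\kappa^2a_i^2$ with $a_i=2\sin(\phi_i/2)$. In an orthonormal eigenbasis, $(F_d)_{ij}=(\psi_{ij}+\psi'_{ij})F_{ij}$, where
\[
\psi_{ij}=\frac1d\sum_{t<d}\cos t\phi_i\cos t\phi_j,\qquad
\psi'_{ij}=\frac{\sin\phi_i}d\sum_{t<d}\sin t\phi_i\;U_{t-1}(\cos\phi_j).
\]
Now $|\sum_{t<d}\cos t\alpha|\le2/|1-e^{\ii\alpha}|$, and $|1-e^{\ii(\phi_j\pm\phi_i)}|\ge|a_j-a_i|$ by the triangle inequality. Thus $|\psi_{ij}|\,|a_j-a_i|\le2/d$. Together with $|\psi_{ij}|\le1$, this gives
$|\psi_{ij}|(a_j+1/d)\le a_i+3/d$.
Next, $|U_{t-1}(\cos\phi_j)|\le\min\{d,\sqrt2/a_j\}$ and $\sin\phi_i\le a_i$, so $|\psi'_{ij}|(a_j+1/d)\le3a_i$. By the Cauchy-Schwarz inequality,
\[
|\psi_{ij}+\psi'_{ij}|^2\le\frac{(4a_i+3/d)^2}{(a_j+1/d)^2}\le25\,\frac{\mu_i+\tau^2}{\mu_j+\tau^2}.
\]
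Consequently,
\[
\|F_d\|_F^2\le25\tr\big((M+\tau^2I)^{-1}F^*(M+\tau^2I)F\big).
\]
We have $F^*F\preceq M$. Since $4^{1-L}\kappa^2\le1$, we also have
\[
F^*MF=4(M-F^*F)+4^{1-L}F^*(F^L)^*F^LF\preceq4M.
\]
Hence $\|F_d\|_F^2\le25(4+\tau^2)\nu$, and (\ref{eq:var}) gives the variance bound.

Let $\Pi$ be the orthogonal projector onto $\ker F'$. The matrix $M(M+\tau^2I)^{-1}$ is bounded above both by $I$ and by $M/\tau^2$. So $\nu\le\rk F'+\tau^{-2}\tr(\Pi M\Pi)$. Finally, $\tr(\Pi M\Pi)\le\frac43\kappa^2\|F\Pi\|_F^2\le\frac43\kappa^2\|F-F'\|_F^2$.
\end{proof}

Two remarks show how the theorem is used.
\begin{enumerate}
\item A quadrature sum $F=Q+E$ for (\ref{eq:Q}) commutes with $Q$, so $F^j=Q(I+E)^j+(I-Q)E^j$. The hypothesis of (b) therefore holds if $\kappa\ge4\max\{1,\|Q\|_2\}$ and $\|E\|_2\le1/L$. If also $\|E\|_F\le1/d$, then $\nu\le s+2$.
\item Suppose that all powers of $F$ are bounded by $\kappa$. This holds when $F$ has eigenvalues in the closed unit disk and an eigenvector matrix of condition number at most $\kappa$. Take $d=\lceil\kappa\min\{1,\sqrt n/\delta\}\rceil$ and average $\lceil125\max\{1,n/\delta^2\}\rceil$ samples. We obtain $\tr F$ with root-mean-square error at most $\delta$ from
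\[
O\big((1+\kappa\sqrt n/\delta+\kappa n/\delta^2)\log2\kappa\big)
\]
products. Plain sampling needs order $\kappa^2n/\delta^2$ products in the worst case.
\end{enumerate}

\section{Lower bounds}
In this section we prove that (\ref{eq:e1}) and (\ref{eq:e2}) cannot be improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $0<c<1$ such that the following holds whenever $\kappa\ge1$ and $n\ge2r$.
\begin{enumerate}
\item[(a)] If $1\le m\le cr$, then for every one-sided method with $m$ products there is a $Q\in\mathcal P$ on which $|\hat s-s|\ge2c\,\varepsilon_1$ with probability at least $1/4$. Hence $c\,\varepsilon_1\le e_1(m)\le\varepsilon_1$.
\item[(b)] If $1\le m\le c\sqrt r$, then for every method with $m$ products there is a $Q\in\mathcal P$ on which $|\hat s-s|\ge2c\,\varepsilon_2$ with probability at least $1/4$. Hence $c\,\varepsilon_2\le e_2(m)\le4\varepsilon_2$.
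\end{enumerate}
\end{theorem}

For the pencil (\ref{eq:pencil}), one product with $Q$ simulates a product with $A$ or a solve with $zB-A$, and likewise for the adjoints. So the lower bounds remain valid if $m$ counts such products and solves, with arbitrary adaptively chosen shifts. They also apply to traces of power-bounded matrices, since $Q^j=Q$.

Suppose that a one-sided method with $m$ products has the accuracy in Corollary \ref{cor:rel} in every dimension. Part (a) with $r=\lceil m/c\rceil$ gives $\epsilon r\ge c\min\{r,\kappa\}$. For $\epsilon<c$, this forces $m=\Omega(\kappa/\epsilon)$.

We use three standard facts about ${\sf W}_k(N)$, $N\ge k$; see \cite{Goo} for the first two and \cite{Ver} for the third.
\begin{enumerate}
\item[(W1)] Its density on the positive definite matrices is proportional to $(\det \Omega)^{N-k}e^{-\tr\Omega}$.
\item[(W2)] It is the law of $R^*R$, where $R$ is upper triangular with independent entries, the entries above the diagonal are Gaussian, $R_{ii}>0$, and $R_{ii}^2\sim{\rm Gamma}(N-i+1)$.
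\item[(W3)] If $N\ge C_0k$, its spectrum lies in $[N/4,4N]$ with probability at least $1-2e^{-N/C_0}$.
\end{enumerate}
Fix an integer $C_1\ge\max\{32,2C_0\}$ such that $6me^{-C_1m/C_0}\le0.01$ for all $m\ge1$.

\subsection{Four lemmas}
A \emph{Gram procedure} for a matrix $P$ keeps a list of vectors, initially the columns of an $n\times m$ Gaussian matrix $G$. It sees only the inner products of the listed vectors. In each of $m$ steps it chooses the coefficients of a linear combination $v$ of these vectors, and $Pv$ or $P^*v$ is added to the list. It may use an independent random seed. The first lemma is a form of the simulation argument in \cite{Chewi}.

\begin{lemma}\label{lem:sim}
For every method with $m$ products there is a Gram procedure with the following property. For each fixed $P$, its output has the same law as the output of the method on $UPU^*$, where $U$ is a Haar unitary matrix. If the method is one-sided, the procedure never uses $P^*$.
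\end{lemma}

\begin{proof}
We reveal $U$ gradually. We keep explicit orthonormal vectors $u_i$, and orthonormal combinations $f_i$ of the listed vectors, such that $Uf_i=u_i$. Given the past, $U$ is uniform among the unitary matrices satisfying these equations.

Let $x$ be the $t$th query. If $x\notin{\rm span}\{u_i\}$, Gram-Schmidt gives a new vector $u$. Then $U^*u$ is uniform on the unit sphere of $\{f_i\}^\perp$. We realize it as the normalized projection of the $t$th column of $G$, which has been ignored so far. Now $v=U^*x$ is a known combination of listed vectors, and we add $w=Pv$ or $w=P^*v$ to the list. If $w\notin{\rm span}\{f_i\}$, Gram-Schmidt gives a new vector $f$. Then $Uf$ is uniform on the unit sphere of $\{u_i\}^\perp$, and we draw it from the seed. The answer $Uw$ is now known. All coefficients have been computed from the seed and the inner products.
\end{proof}

The second lemma turns a change of rank into a small additive perturbation. For integers $1\le\Delta\le a$, put
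\[
D_+=\dg(I_{a+\Delta},-I_a),\qquad D_-=\dg(I_a,-I_{a+\Delta}).
\]

\begin{lemma}\label{lem:couple}
Let $a\ge C_1m$, and let $G_D$ be a $(2a+\Delta)\times m$ Gaussian matrix. There are jointly distributed $\Sigma,E_+,E_-$ such that, for each sign, $(\Sigma,E_\pm)$ has the law of $(G_D^*G_D,\,G_D^*D_\pm G_D)$. Moreover, with probability at least $0.9$, the matrix $W=(E_+-E_-)/2$ satisfies
\begin{equation}\label{eq:W}
\|W\|_F\le C\sqrt m\,\Delta,\qquad\|W\|_2\le C(\Delta+\log m).
\end{equation}
\end{lemma}

\begin{proof}
Let $S_1=R^*R\sim{\sf W}_m(a)$ as in (W2). Add independent variables $\gamma_i\sim{\rm Gamma}(\Delta)$ to the numbers $R_{ii}^2$. This gives a factor $R'$ with $S_1'=R'^*R'\sim{\sf W}_m(a+\Delta)$. Let $(S_2,S_2')$ be an independent copy of $(S_1,S_1')$, built with variables $\tilde\gamma_i$. Let $\Sigma\sim{\sf W}_m(2a+\Delta)$ be independent of both. Put
\begin{gather*}
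\varphi(S,T)=(S+T)^{-1/2}(S-T)(S+T)^{-1/2},\\
E_+=\Sigma^{1/2}\varphi(S_1',S_2)\Sigma^{1/2},\qquad E_-=\Sigma^{1/2}\varphi(S_1,S_2')\Sigma^{1/2}.
\end{gather*}
The laws are correct because the polar factor $G_D(G_D^*G_D)^{-1/2}$ is independent of $G_D^*G_D$.

By (W3), all five Wishart matrices have spectra in $[a/4,12a]$ with probability at least $0.95$. Assume this, and let $\|\cdot\|$ be the spectral or the Frobenius norm. Then $R_{ii}\ge\sqrt a/2$, so $0\le R'_{ii}-R_{ii}\le\gamma_i/\sqrt a$ and $\|S_1'-S_1\|\le C\|\dg(\gamma_i)\|$. The formula $X^{-1/2}=\pi^{-1}\int_0^\infty(X+tI)^{-1}t^{-1/2}dt$ shows that $\varphi$ is Lipschitz with constant $C/a$ on such matrices. Hence
\[
\|W\|\le C\big(\|\dg(\gamma_i)\|+\|\dg(\tilde\gamma_i)\|\big).
\]
Since $\E\gamma_i^2\le2\Delta^2$ and $\E e^{\gamma_i/2}=2^\Delta$, Markov's inequality gives (\ref{eq:W}).
\end{proof}

The third lemma deals with adaptivity. Let $J\le3m$ and $N_1,\ldots,N_J\ge C_1m$. Let $\mathcal X$ be the real Euclidean space of $J$-tuples of Hermitian matrices of order $2m$, with the norm $|\xi|^2=\sum_j\|\xi_j\|_F^2/N_j$. Let $\Omega\in\mathcal X$ have independent components $\Omega_j\sim{\sf W}_{2m}(N_j)$.

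\begin{lemma}\label{lem:shift}
A deterministic procedure observes a fixed number of quantities $\langle e,\Omega\rangle+b\theta$. Each pair $(e,b)\in\mathcal X\times\mathbb R$ is a measurable function of the earlier answers. Suppose that, for every sequence of answers, every linear combination $(e,b)$ of the pairs used satisfies
\begin{equation}\label{eq:cond}
|b|\le|e|/20.
\end{equation}
Then the laws of the observations for $\theta=1$ and $\theta=-1$ are at total variation distance at most $0.4$.
\end{lemma}

\begin{proof}
Apply Gram-Schmidt to the vectors $e$ as they arrive, with the same operations on the numbers $b$. If a vector reduces to zero, so does its $b$ by (\ref{eq:cond}), and that observation can be dropped. At the end, complete the vectors to an orthonormal basis by further observations with $b=0$. This only adds information. We now observe
\[
z_i=\langle e_i,\Omega\rangle+b_i\theta,\qquad 1\le i\le\dim\mathcal X,
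\]
where $(e_i,b_i)$ depends on $z_1,\ldots,z_{i-1}$. Put $w(z)=\sum z_ie_i$ and $\xi(z)=\sum b_ie_i$. Applying (\ref{eq:cond}) to the combination with coefficients $b_i$ gives $|\xi(z)|\le1/20$.

For every real $\theta$, the map $\Omega\mapsto z$ is a bijection with inverse $w(z)-\theta\xi(z)$. It preserves Lebesgue measure. This follows from Fubini's theorem by induction on the dimension, since on each hyperplane $z_1={\rm const}$ the remaining observations have the same form. So if $f$ is the density of $\Omega$, then $z$ has density $f_\theta(z)=f(w(z)-\theta\xi(z))$.

Let $\mathcal E=\{w:w_j\succeq\frac14N_jI\text{ for all }j\}$. By (W3), $\Pr(\Omega\in\mathcal E)\ge0.99$. For $w\in\mathcal E$ and $|\xi|\le1/20$, the matrices $X_j=w_j^{-1/2}\xi_jw_j^{-1/2}$ satisfy $\|X_j\|_F^2\le16\|\xi_j\|_F^2/N_j^2\le1/2$. Hence, by (W1),
\[
\frac{f(w+\xi)f(w-\xi)}{f(w)^2}=\prod_j\det(I-X_j^2)^{N_j-2m}\ge e^{-32|\xi|^2}\ge e^{-0.08}.
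\]
It follows that
\[
\rho:=\int\sqrt{f_1f_{-1}}\,dz\ge e^{-0.04}\int_{w(z)\in\mathcal E}f_0\,dz\ge0.95.
\]
The total variation distance is at most $\sqrt{1-\rho^2}<0.4$.
\end{proof}

The last lemma is an inequality of Nikolskii type. Its constant is the dimension of a Krylov-like space, which may be far smaller than the block size times the degree. Call a space of vector polynomials \emph{shift invariant} if it is closed under $p\mapsto(p(y)-p(0))/y$.

\begin{lemma}\label{lem:nik}
Let $\mathcal U\subset\C^m[y]$ be shift invariant, with finite dimension $k$. Let $\Xi(y)$, $y\in\mathbb R$, be a linear combination of matrices $q(y)p(y)^*$ with $p,q\in\mathcal U$. Then
\[
\|\Xi(0)\|_*^2\le\frac{18k}{\pi}\int_0^\pi\|\Xi(\cos\phi)\|_F^2\,d\phi .
\]
\end{lemma}

\begin{proof}
Let the columns of $\Phi(y)$ be a basis of $\mathcal U$. Then $\Phi(y)-\Phi(0)=y\Phi(y)K$, where $K$ is nilpotent because the shift lowers degrees. So $\Phi(y)=\Phi(0)(I-yK)^{-1}$. Write $\Xi=\Phi X\Phi^*$ with $X$ constant. Block multiplication gives
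\[
\Xi(y)=V(I-y\hat K)^{-1}V',\quad V=\Phi(0)[I,\ X],\quad
\hat K=\begin{bmatrix}K&KX\\0&K^*\end{bmatrix},\quad V'=\begin{bmatrix}0\\ \Phi(0)^*\end{bmatrix}.
\]
The matrix $\hat K$ is nilpotent. Inverting the power series of $2z/(1+z^2)$ at $z=0$, we find a nilpotent $Z$ with $\hat K=2Z(I+Z^2)^{-1}$. The expansion of the Poisson kernel gives
\[
(I-\cos\phi\,\hat K)^{-1}=\Big(I+2\sum_{l\ge1}Z^l\cos l\phi\Big)(I+Z^2)(I-Z^2)^{-1}.
\]
Therefore $\Xi(\cos\phi)=\Xi_0+2\sum_{l\ge1}\Xi_l\cos l\phi$, where $\Xi_l=VZ^lV''$ for a fixed $V''$.

The sequences $(VZ^lx)_{l\ge0}$, $x\in\C^{2k}$, form a subspace of $\ell^2$ of dimension $k'\le2k$. The left shift acts on this subspace and is nilpotent there. Arrange an orthonormal basis as the columns of $(\Psi_l)_{l\ge0}$. Then
\[
\sum_l\Psi_l^*\Psi_l=I_{k'},\qquad\Psi_{l+1}=\Psi_lZ_0,\qquad\Xi_l=\Psi_lX_0,
\]
for some nilpotent $Z_0$ and some $X_0$. Put $\Psi(\zeta)=\sum_l\Psi_l\zeta^l$. On the unit circle, $\|\Psi(\zeta)\|_F^2$ is a real trigonometric polynomial. Its coefficient of $\zeta^h$, $h\ge0$, is $\sum_l\tr(\Psi_l^*\Psi_{l+h})=\tr Z_0^h$, which vanishes for $h\ge1$. So $\|\Psi(\zeta)\|_F^2=k'$ on the circle, an identity familiar from the theory of model spaces. Since $\Xi(0)=(\Psi(\ii)+\Psi(-\ii)-\Psi_0)X_0$, we obtain $\|\Xi(0)\|_*\le3\sqrt{k'}\,\|X_0\|_F$. Finally,
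\[
\|X_0\|_F^2=\sum_l\|\Xi_l\|_F^2\le\frac1\pi\int_0^\pi\|\Xi(\cos\phi)\|_F^2\,d\phi .
\]
\end{proof}

\subsection{Two projectors that are hard to tell apart}
Put $a=\lfloor r/4\rfloor$ and $\beta=\sqrt{\kappa^2-1}$. Below we choose integers $1\le\Delta\le a$ and $J\le3m$, nodes $y_j\in(0,1]$, and multiplicities $N_j\ge C_1m$ with $N:=\sum_{j=1}^JN_j\le r/2$. With $\sigma_j=(1+\beta^2y_j^2)^{1/2}$, define Hermitian matrices of order $n$ by
\[
Y=\bigoplus_{j=1}^J\begin{bmatrix}y_jI_{N_j}&0\\0&-y_jI_{N_j}\end{bmatrix}\oplus0\oplus0,\qquad
H_\pm=\bigoplus_{j=1}^J\begin{bmatrix}0&\sigma_jI_{N_j}\\ \sigma_jI_{N_j}&0\end{bmatrix}\oplus D_\pm\oplus(-I).
\]
The last block has order $n-2N-2a-\Delta\ge0$. For $H=H_\pm$ we have
\begin{equation}\label{eq:rel}
HY=-YH,\qquad H^2=I+\beta^2Y^2.
\end{equation}
Thus $(H+\ii\beta Y)^2=I$, and
\[
P_\pm=\tfrac12(I+H_\pm+\ii\beta Y)
\]
are projectors. Apart from diagonal entries $0$ and $1$, they split into $2\times2$ blocks of rank one and norm $\sigma_j\le\kappa$. Their ranks are $N+a+\Delta$ and $N+a$. So all unitary conjugates of $P_\pm$ belong to $\mathcal P$.

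Consider a Gram procedure for $P_\theta$, $\theta=\pm1$. Partition the rows of $G$ conformally into blocks $G_{j,+}$, $G_{j,-}$, $G_D$ and $G_R$. Put
\[
\Omega_j=[G_{j,+},G_{j,-}]^*[G_{j,+},G_{j,-}],\qquad \Gamma_j=G_{j,+}^*G_{j,-},\qquad\Sigma_R=G_R^*G_R,
\]
and write $\Sigma=G_D^*G_D$ and $E_\theta=G_D^*D_\theta G_D$. The matrices $G^*Y^lG$ are linear functions of $\Sigma$, $\Sigma_R$ and the diagonal blocks of the $\Omega_j$. Also,
\begin{equation}\label{eq:mom}
G^*Y^lHG=\sum_j\sigma_j\big(y_j^l\,\Gamma_j+(-y_j)^l\,\Gamma_j^*\big)+\delta_{l0}(E_\theta-\Sigma_R).
\end{equation}

For $p=\sum p_ly^l$ and $q=\sum q_ly^l$ in $\C^m[y]$, write $[p,q]=\sum_lY^l(Gp_l+HGq_l)$ and $\check p(y)=p(-y)$. By (\ref{eq:rel}),
\begin{equation}\label{eq:act}
Y[p,q]=[yp,\,yq],\qquad H[p,q]=[(1+\beta^2y^2)\check q,\ \check p\,].
\end{equation}
So every listed vector has the form $[p,q]$, where $p$ and $q$ are determined by the seed and the earlier observations. Since $HY^lH$ is a polynomial in $Y$, all observations are linear in the matrices $G^*Y^lG$ and (\ref{eq:mom}).

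We may therefore replace $(\Sigma,E_\theta)$ by the coupled pair of Lemma \ref{lem:couple}, taken independent of $\Omega$, $\Sigma_R$ and the seed. Condition on everything except $\Omega$, and write $E_\theta=\frac12(E_++E_-)+\theta W$. Up to constants, the real and imaginary parts of the observed inner products now have the form required in Lemma \ref{lem:shift}. On sequences of answers for which the procedure is undefined, let it choose $v=0$.

In $[p,q]^*[p',q']$, the matrices (\ref{eq:mom}) occur only in the two cross terms. With $\Upsilon=q'p^*$, the first of these equals
\[
\sum_j\sigma_j\tr\big(\Gamma_j\Upsilon(y_j)+\Gamma_j^*\Upsilon(-y_j)\big)+\tr\big((E_\theta-\Sigma_R)\Upsilon(0)\big).
\]
The second is the conjugate of the same expression with $\Upsilon=qp'^*$. Hence any real linear combination of the observations is a constant, plus a linear function of the diagonal blocks of the $\Omega_j$, plus
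\[
\operatorname{Re}\sum_j\sigma_j\tr\big(\Gamma_j\Xi(y_j)\big)+\frac\theta2\tr\big(W\Xi(0)\big),
\qquad\Xi(y)=\Upsilon(y)+\Upsilon(-y)^*.
\]
Here $\Upsilon$ is a linear combination of matrices $q'p^*$ formed from listed vectors $[p,q]$ and $[p',q']$. Let $(e,b)$ be the pair belonging to this combination. Test $e$ on the tuple with zero diagonal blocks and upper right blocks $N_j\sigma_j\Xi(y_j)^*$. We find
\begin{equation}\label{eq:eb}
|e|^2\ge\frac12\sum_{j=1}^JN_j\sigma_j^2\|\Xi(y_j)\|_F^2,\qquad b=\frac12\tr\big(W\Xi(0)\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $\varepsilon=\varepsilon_1$ in case (a) and $\varepsilon=\varepsilon_2$ in case (b). Set $\Delta=\lfloor c_1\varepsilon\rfloor$. We choose $c_1\le1/4$ first, and then $c\le c_1/8$ small in terms of $c_1$ and $C_1$. Note that $\varepsilon\ge\sqrt{r/m}$. So for small $c$ we have $a\ge C_1m$ and $1\le\Delta\le a$. In case (b), $\varepsilon\ge\sqrt m/c$, so we also have $\Delta\ge\log m$. We claim that (\ref{eq:W}) implies (\ref{eq:cond}) for suitable nodes and multiplicities.

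(a): Take $J=1$, $y_1=1$ and $N_1=\lfloor r/2\rfloor$, so that $\sigma_1=\kappa$. As $P_\theta^2=P_\theta$, a one-sided procedure lists only vectors $Gx+P_\theta Gx'$. For these, $\deg p\le1$ and $q$ is constant. Thus $\deg\Xi\le1$, and $\Xi(-1)=\Xi(1)^*$ gives $\|\Xi(0)\|_F\le\|\Xi(1)\|_F$. By (\ref{eq:eb}) and (\ref{eq:W}),
\[
|b|\le\frac{\|W\|_F}{\kappa\sqrt{2N_1}}\,|e|\le\frac{C\Delta}{\kappa\sqrt{r/m}}\,|e|\le Cc_1|e| .
\]

(b): We place the nodes at Chebyshev points, and choose the multiplicities so that every node contributes at least the same amount of noise. Take $J=3m$ and
\[
y_j=\sin\frac{(2j-1)\pi}{4J},\qquad\Lambda=\frac{r}{4\sum_j\sigma_j^{-2}},\qquad N_j=\lceil\Lambda/\sigma_j^2\rceil+C_1m.
\]
Then $N\le r/4+3m(1+C_1m)\le r/2$, because $m\le c\sqrt r$. Put $h=\kappa/(6m)$. Since $y_j\ge j/(6m)$, we have $\sigma_j\ge\max\{1,hj\}$, and so $\sum_j\sigma_j^{-2}\le\min\{2/h,\,2/h^2\}$. Therefore
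\[
N_j\sigma_j^2\ge\Lambda\ge\frac r8\max\{h,h^2\}\ge(\varepsilon_2/34)^2 .
\]

Next we build a space $\mathcal U$ that contains both components of every listed vector, is shift invariant, and is closed under $p\mapsto\check p$. Start with the constants $\C^m$. When the procedure chooses $v=[p,q]$, adjoin
\[
yp,\quad y\check p,\quad yq,\quad y\check q,\quad y^2q,\quad y^2\check q.
\]
By (\ref{eq:act}), the three properties are preserved. After $m$ steps, $\dim\mathcal U\le7m$ and all degrees are at most $2m$. The polynomial $\Xi$ has the form required in Lemma \ref{lem:nik}.

The function $\|\Xi(y)\|_F^2$ is an even polynomial of degree at most $8m<4J$. The Gauss-Chebyshev rule with the $2J$ nodes $\pm y_j$ integrates it exactly. Lemma \ref{lem:nik} thus gives
\[
\|\Xi(0)\|_*^2\le\frac{18\cdot7m}{J}\sum_{j=1}^J\|\Xi(y_j)\|_F^2=42\sum_{j=1}^J\|\Xi(y_j)\|_F^2 .
\]
By (\ref{eq:eb}), (\ref{eq:W}) and $\Delta\ge\log m$,
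\[
|b|\le\tfrac12\|W\|_2\|\Xi(0)\|_*\le\sqrt{21/\Lambda}\;\|W\|_2\,|e|\le Cc_1|e| .
\]

In both cases (\ref{eq:cond}) holds once $c_1$ is small, which proves the claim. By Lemmas \ref{lem:sim}--\ref{lem:shift}, the outputs of the method on $UP_+U^*$ and $UP_-U^*$ have laws at total variation distance at most $0.1+0.4=1/2$. The two ranks differ by $\Delta$. So for one of the signs, the error is at least $\Delta/2\ge c_1\varepsilon/4\ge2c\,\varepsilon$ with probability at least $1/4$. The same then holds for some fixed $U$. The upper bounds were shown in Section 2.2 and Theorem \ref{thm:upper}. This completes the proof.

\section{Conclusions}
The cost of estimating an eigenvalue count need not grow quadratically with the norm of the spectral projector. With adjoint solves and a known bound on that norm, linear growth suffices. Up to a logarithm, the same holds for traces of power-bounded matrices. For projectors of rank at most $r$, the new estimator is worst-case optimal when $m\le c\sqrt r$. Without adjoint solves, the trace method is worst-case optimal when $m\le cr$, and the rank method is exact when $m>r$. This supports the use of these two tools in the one-sided algorithm of \cite{YCY}.

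We have not proved a matching lower bound with the adjoint for $m>c\sqrt r$. In particular, we do not know whether the exponent $2/3$ in Corollary \ref{cor:rel} is optimal. The need for the logarithm in Theorem \ref{thm:general} is also open. Rounding errors and numerical performance have not been studied here.

\begin{thebibliography}{99}
\bibitem{CDLL} Y. Chen, K. Ding, Y. Li, and J. Lin, \emph{A corrected composite contour trace estimator for verifying non-Hermitian spectral bounds}, arXiv:2612.19696, 2026.
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, \emph{Query lower bounds for log-concave sampling}, J. ACM, 71 (2024).
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{DPS} E. Di Napoli, E. Polizzi, and Y. Saad, \emph{Efficient estimation of eigenvalue counts in an interval}, Numer. Linear Algebra Appl., 23 (2016), pp. 674--692.
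\bibitem{ETW} E. N. Epperly, J. A. Tropp, and R. J. Webber, \emph{XTrace: Making the most of every sample in stochastic trace estimation}, SIAM J. Matrix Anal. Appl., 45 (2024), pp. 1--23.
\bibitem{FTS} Y. Futamura, H. Tadano, and T. Sakurai, \emph{Parallel stochastic estimation method of eigenvalue distribution}, JSIAM Lett., 2 (2010), pp. 127--130.
\bibitem{Gir} D. A. Girard, \emph{A fast `Monte-Carlo cross-validation' procedure for large least squares problems with noisy data}, Numer. Math., 56 (1989), pp. 1--23.
\bibitem{Goo} N. R. Goodman, \emph{Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction)}, Ann. Math. Statist., 34 (1963), pp. 152--177.
\bibitem{HHT} D. Halikias, M. E. Hochstenbach, and A. Townsend, \emph{Transpose-free linear algebra}, arXiv:2606.01335, 2026.
\bibitem{Hut} M. F. Hutchinson, \emph{A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines}, Comm. Statist. Simulation Comput., 18 (1989), pp. 1059--1076.
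\bibitem{KP} E. Kamgnia and B. Philippe, \emph{Counting eigenvalues in domains of the complex field}, Electron. Trans. Numer. Anal., 40 (2013), pp. 1--16.
\bibitem{MMMW} R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, \emph{Hutch++: Optimal stochastic trace estimation}, in Symposium on Simplicity in Algorithms, SIAM, 2021, pp. 142--155.
\bibitem{MMSUW} C. Musco, C. Musco, R. Shah, J. Urschel, and N. West, \emph{Spectral density estimation for normal matrices}, arXiv:2605.31430, 2026.
\bibitem{Nem} A. S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity, 8 (1992), pp. 153--175.
\bibitem{Pol} E. Polizzi, \emph{Density-matrix-based algorithm for solving eigenvalue problems}, Phys. Rev. B, 79 (2009), 115112.
\bibitem{Rota} G.-C. Rota, \emph{On models for linear operators}, Comm. Pure Appl. Math., 13 (1960), pp. 469--472.
\bibitem{SFT} T. Sakurai, Y. Futamura, and H. Tadano, \emph{Efficient parameter estimation and implementation of a contour integral-based eigensolver}, J. Algorithms Comput. Technol., 7 (2013), pp. 249--269.
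\bibitem{SS} T. Sakurai and H. Sugiura, \emph{A projection method for generalized eigenvalue problems using numerical integration}, J. Comput. Appl. Math., 159 (2003), pp. 119--128.
\bibitem{Ver} R. Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, in Compressed Sensing, Cambridge University Press, 2012, pp. 210--268.
\bibitem{WWZ} K. Wimmer, Y. Wu, and P. Zhang, \emph{Optimal query complexity for estimating the trace of a matrix}, in Proc. ICALP, 2014, pp. 1051--1062.
\bibitem{YCY} G. Yin, R. H. Chan, and M.-C. Yeung, \emph{A FEAST algorithm with oblique projection for generalized eigenvalue problems}, arXiv preprint, 2014; Numer. Linear Algebra Appl., 24 (2017), e2092. Section numbers refer to the preprint.
\end{thebibliography}

\end{document}
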